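\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}

\begin{document}

\title{\textbf{Monotonicity of swiveled R\'enyi entropies via tensor powers}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dupuis and Wilde used an operator version of the Hadamard three-line theorem
to show that their two swiveled R\'enyi generalizations of a relative entropy
difference, defined in finite dimensions, are monotone in the R\'enyi
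parameter $\alpha$. We give a short proof that treats both families at once
and uses no interpolation theorem and no theory of analytic functions. A
swiveled norm is a maximum of norms of matrix polynomials on a torus. After
taking $n$ tensor powers, a single monomial accounts for each maximum up to a
factor polynomial in $n$, and for a monomial the required inequality is
H\"older's inequality for sequences. The proof also enlarges the ranges of
$\alpha\neq1$, from $[0,2]$ to $[0,\infty)$ for the first family and from
$[1/2,\infty]$ to $(0,\infty]$ for the sandwiched one. Monotonicity on each
side of $\alpha=1$ needs no assumption on supports. Monotonicity across
$\alpha=1$ holds exactly when $\supp(\rho)\subseteq\supp(\sigma)$, a condition
that the original proof uses tacitly.
\end{abstract}

\section{Introduction}

The divergences introduced by R\'enyi in 1961 \cite{R61} assign to two
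strictly positive probability distributions $p$ and $q$ the numbers
\begin{equation}
D_{\alpha}(p\Vert q)\equiv\frac{1}{\alpha-1}\log\sum_{x}p(x)^{\alpha}
q(x)^{1-\alpha},\qquad\alpha\in(0,1)\cup(1,\infty).\label{eq:classical}
\end{equation}
These numbers are non-decreasing in $\alpha$, and the reason is brief. Every
term of the sum is an exponential function of $\alpha$, so the logarithm of
the sum is convex. It vanishes at $\alpha=1$, which makes $D_{\alpha}$ the
slope of a chord of a convex function.

For quantum information measures built from several operators, this reasoning
does not apply directly. Berta, Seshadreesan, and Wilde proposed R\'enyi
versions of the conditional mutual information \cite{BSW14} and of a
difference of relative entropies \cite{SBW14}, in which the sum in
\eqref{eq:classical} is replaced by the norm of a product of four
non-commuting powers. They left monotonicity in $\alpha$ as a conjecture.
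Dupuis and Wilde \cite{DW16}, building on \cite{W15}, then inserted
``swivels'' into the product: unitaries that commute with an adjacent factor
and over which the norm is maximized. Their main result
\cite[Theorems~6 and~7]{DW16} is the monotonicity of the two resulting
families.

The proof in \cite{DW16} distinguishes three cases for each family and settles
each of them with the three-line theorem for Schatten norms \cite{B13}. That
theorem rests in turn on the maximum principle in a strip, the duality of
Schatten norms, and the construction of an analytic family of dual operators.
The extension to longer products in \cite{W16} uses the same tool. Complex
interpolation also underlies the ordering of the different R\'enyi conditional
mutual informations recently defined by George, Berta, and Tomamichel
\cite{GBT26}.

The closest earlier work that avoids interpolation is based on asymptotic
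pinching. Sutter, Tomamichel, and Harrow \cite[Lemma~2.1]{STH16} expressed a
pinched recovery map on $n$ copies as an average of tensor powers of swiveled
maps. Sutter, Berta, and Tomamichel \cite[Theorem~2.3]{SBT17} proved a
multivariate Araki--Lieb--Thirring inequality with swivels, for every Schatten
index $p>0$, by alternating the pinching inequality with the operator
concavity of fractional powers. Their inequality rescales all exponents by a
common factor, so it is a different comparison from the one considered here.
We share with these two papers the use of tensor powers and of averages over
phases, but we do not pinch and we need no operator inequality.

\section{Summary of results}

This paper proves the monotonicity theorems of \cite{DW16} in nearly the way
that one proves monotonicity of \eqref{eq:classical}. There are three steps.

\begin{enumerate}
\item The maximal Schatten norm of a matrix polynomial on a torus is the
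growth rate of the largest monomial in its tensor powers. It is therefore
log-convex (Lemma~\ref{lem:poly}).

\item A product of operator powers is a polynomial in the powers of the
eigenvalues, and the swivels absorb any phases attached to these variables.
Hence the swiveled norm is log-convex (Proposition~\ref{prop:convex}).

\item Both swiveled R\'enyi families are slopes of lines from the origin to
the graph of a convex function (Theorem~\ref{thm:main}).
\end{enumerate}

Lemma~\ref{lem:poly} is a matrix form of Hadamard's three-circle theorem. For
$p\geq1$ its statement follows from the theorem used in \cite{DW16}; we prove
it from scratch. The two devices in that proof are classical. One is Cauchy's
coefficient estimate obtained by averaging over roots of unity (see, e.g.,
\cite{E}). The other is the tensor power trick, which goes back at least to
Landau's proof of the maximum principle and is known to yield interpolation
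inequalities (see \cite{T08}). Our contribution is to show that these devices
suffice for the whole of the swiveled monotonicity theorem, and that they give
it on larger ranges of $\alpha$.

Section~\ref{sec:prelim} collects the definitions and three standard facts
about norms. Section~\ref{sec:main} contains the proof, and it ends by showing
that a support condition omitted from the statements in \cite{DW16} is
necessary for comparing $\alpha<1$ with $\alpha>1$. Section~\ref{sec:further}
records two consequences, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Quantum states and channels}

All Hilbert spaces are finite-dimensional. Throughout, $\rho$ is a density
operator, $\sigma$ is a non-zero positive semi-definite operator on the same
space, and $\cN(\cdot)=\Tr_{E}\{U(\cdot)U^{\dag}\}$ is a quantum channel with
isometric extension $U$. As in \cite{DW16}, all real powers of a positive
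semi-definite operator $\omega$ are taken on its support. In particular,
$\omega^{0}$ is the support projection $\Pi_{\omega}$. We write
$\mathbb{V}_{\omega}$ for the compact group of unitaries commuting with
$\omega$.

\subsection{Norms and log-convexity}

A function $g$ from a convex set to $[0,\infty)$ is \emph{log-convex} if
$g((1-\theta)y+\theta z)\leq g(y)^{1-\theta}g(z)^{\theta}$ for all $y,z$ and
all $\theta\in(0,1)$. This inequality is preserved by products, positive
powers, suprema, pointwise limits, and affine substitutions.

For $p\in(0,\infty]$, let $\norm{X}_{p}$ be the $\ell^{p}$ (quasi-)norm of the
sequence of singular values of $X$. We use the parameter
$u=1/p\in[0,\infty)$ and the following facts.

\begin{enumerate}
\item[(N1)] $\norm{\cdot}_{1/u}$ is unitarily invariant, and
$\norm{X^{\otimes n}}_{1/u}=\norm{X}_{1/u}^{n}$.

\item[(N2)] $\norm{X_{1}+\cdots+X_{L}}_{1/u}\leq
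L^{1+u}\max_{i}\norm{X_{i}}_{1/u}$.

\item[(N3)] For fixed $X$, the function $u\mapsto\norm{X}_{1/u}$ is log-convex.
\end{enumerate}

Fact (N3) is H\"older's inequality applied to the singular values
$\mu_{i}=\mu_{i}^{1-\theta}\mu_{i}^{\theta}$. For $p\geq1$, fact (N2) is a
weakening of the triangle inequality. For $p<1$ it follows from
$\norm{X+Y}_{p}^{p}\leq\norm{X}_{p}^{p}+\norm{Y}_{p}^{p}$ \cite{M67}; this
case is needed only to go beyond the ranges in \cite{DW16}.

\subsection{Swiveled R\'enyi entropies}

For $s\in\mathbb{R}$ and swivels $V\in\mathbb{V}_{\cN(\sigma)}$ and
$W\in\mathbb{V}_{\sigma}$, set
\begin{equation}
T_{s}(V,W)\equiv\left(\cN(\rho)^{-s}\,V\,\cN(\sigma)^{s}\otimes I_{E}\right)
U\sigma^{-s}W.
\end{equation}

\begin{definition}[\cite{DW16}]\label{def:swiveled}
For $\alpha\neq1$, the swiveled R\'enyi generalizations of the relative
entropy difference are
\begin{align}
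\Delta_{\alpha}^{\prime}(\rho,\sigma,\cN)&\equiv\frac{2}{\alpha-1}\log
\max_{V,W}\norm{T_{(\alpha-1)/2}(V,W)\,\rho^{\alpha/2}}_{2},
&&\alpha\in[0,\infty),\\
\widetilde{\Delta}_{\alpha}^{\prime}(\rho,\sigma,\cN)&\equiv
\frac{2}{\alpha^{\prime}}\log
\max_{V,W}\norm{T_{\alpha^{\prime}/2}(V,W)\,\rho^{1/2}}_{2\alpha},
&&\alpha\in(0,\infty],
\end{align}
where $\alpha^{\prime}=1-1/\alpha$ and $\log0=-\infty$.
\end{definition}

In the manner of the $\alpha$-$z$ relative entropies \cite{AD15}, we combine
the two families into one function on $\mathbb{R}\times[0,\infty)$:
\begin{equation}
F(s,u)\equiv\max_{V,W}\norm{T_{s}(V,W)\,\rho^{s+u}}_{1/u}.
\end{equation}
They correspond to two lines through the point $(0,1/2)$:
\begin{equation}
\Delta_{\alpha}^{\prime}=\frac{\log F(s,\tfrac12)}{s}\ \text{ at }\
s=\frac{\alpha-1}{2},\qquad\quad
\widetilde{\Delta}_{\alpha}^{\prime}=\frac{\log F(s,\tfrac12-s)}{s}\ \text{ at }\
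s=\frac{\alpha^{\prime}}{2}.\label{eq:lines}
\end{equation}
In both cases $s$ increases with $\alpha$ and has the sign of $\alpha-1$.

\section{Ordering of the swiveled R\'enyi entropies}\label{sec:main}

\subsection{Log-convexity of the swiveled norm}

We use the multi-index notation $x^{m}=x_{1}^{m_{1}}\cdots x_{d}^{m_{d}}$.

\begin{lemma}\label{lem:poly}
Let $P$ be a polynomial in $x\in\mathbb{C}^{d}$ with (possibly rectangular)
matrix coefficients, of degree at most one in each variable. Then
\begin{equation}
M_{P}(r,u)\equiv\max\left\{\norm{P(x)}_{1/u}:|x_{j}|=e^{r_{j}}
\text{ for all }j\right\}
\end{equation}
is log-convex in $(r,u)\in\mathbb{R}^{d}\times[0,\infty)$.
\end{lemma}

\begin{proof}
Expand the $n$th tensor power of $P$ into $L=(n+1)^{d}$ monomials:
\begin{equation}
P(x)^{\otimes n}=\sum_{m\in\{0,\ldots,n\}^{d}}x^{m}C_{n,m}.\label{eq:expand}
\end{equation}
On the torus $|x_{j}|=e^{r_{j}}$, the largest monomial has norm
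\begin{equation}
B_{n}(r,u)\equiv\max_{m}\,e^{m\cdot r}\norm{C_{n,m}}_{1/u},
\end{equation}
and $B_{n}$ is log-convex by (N3). Let $\zeta$ run over the $L$ tuples
$(\zeta_{1},\ldots,\zeta_{d})$ of $(n+1)$th roots of unity. For
$k,m\in\{0,\ldots,n\}^{d}$, the average of $\zeta^{k-m}$ is zero unless $k=m$.
Therefore
\begin{equation}
x^{m}C_{n,m}=\frac{1}{L}\sum_{\zeta}\zeta^{-m}
P(\zeta_{1}x_{1},\ldots,\zeta_{d}x_{d})^{\otimes n}.\label{eq:invert}
\end{equation}
Taking norms in \eqref{eq:invert} and \eqref{eq:expand}, and using (N1) and
(N2), we obtain respectively
\begin{equation}
L^{-u}B_{n}(r,u)\leq M_{P}(r,u)^{n}\leq L^{1+u}B_{n}(r,u).
\end{equation}
Since $L^{1/n}\rightarrow1$, the function $M_{P}$ is the pointwise limit of
the log-convex functions $B_{n}^{1/n}$.
\end{proof}

\begin{proposition}\label{prop:convex}
The function $F$ is log-convex on $\mathbb{R}\times[0,\infty)$.
\end{proposition}

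\begin{proof}
If $\omega\geq0$ has non-zero eigenvalues $\lambda_{j}$ with spectral
projections $Q_{j}$, write $\omega[a]\equiv\sum_{j}a_{j}Q_{j}$. Whenever
$|a_{j}|=\lambda_{j}^{t}$ for all $j$, we have
\begin{equation}
\omega[a]=Z\omega^{t}=\omega^{t}Z,\qquad
Z=\sum_{j}\frac{a_{j}}{|a_{j}|}Q_{j}+I-\Pi_{\omega}\in\mathbb{V}_{\omega}.
\label{eq:phase}
\end{equation}
For fixed swivels $V$ and $W$, Lemma~\ref{lem:poly} applies to the following
polynomial in four separate lists of variables:
\begin{equation}
P_{V,W}(a,b,c,h)\equiv\left(\cN(\rho)[a]\,V\,\cN(\sigma)[b]\otimes
I_{E}\right)U\,\sigma[c]\,W\rho[h].\label{eq:P}
\end{equation}
Give the variable belonging to an eigenvalue $\lambda$ the modulus
$\lambda^{t}$, where $t$ equals $-s$, $s$, $-s$, and $s+u$ in the four lists,
respectively. The vector $r(s,u)$ of logarithms of these moduli is linear in
$(s,u)$. By \eqref{eq:phase}, every value of $P_{V,W}$ on this torus has the
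form
\begin{equation}
(Z_{1}\otimes I_{E})\,T_{s}(VZ_{2},Z_{3}W)\,\rho^{s+u}Z_{4}.\label{eq:absorb}
\end{equation}
The unitaries $Z_{1}$ and $Z_{4}$ do not change the norm, $VZ_{2}$ and
$Z_{3}W$ are again swivels, and all $Z_{i}$ equal the identity when the
variables are positive. Hence
\begin{equation}
F(s,u)=\sup_{V,W}M_{P_{V,W}}(r(s,u),u),
\end{equation}
which is a supremum of log-convex functions.
\end{proof}

\subsection{Monotonicity in the R\'enyi parameter}

\begin{theorem}\label{thm:main}
Let $\rho$, $\sigma$, and $\cN$ be as in Section~\ref{sec:prelim}, and let
$\alpha<\gamma$ both differ from $1$. If $\alpha<1<\gamma$, assume also that
$\supp(\rho)\subseteq\supp(\sigma)$. Then
\begin{align}
\Delta_{\alpha}^{\prime}(\rho,\sigma,\cN)&\leq
\Delta_{\gamma}^{\prime}(\rho,\sigma,\cN)
&&\text{for }0\leq\alpha<\gamma<\infty,\\
\widetilde{\Delta}_{\alpha}^{\prime}(\rho,\sigma,\cN)&\leq
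\widetilde{\Delta}_{\gamma}^{\prime}(\rho,\sigma,\cN)
&&\text{for }0<\alpha<\gamma\leq\infty.
\end{align}
\end{theorem}

\begin{proof}
Let $f(s)$ be either $F(s,1/2)$ or, for $s\leq1/2$, $F(s,1/2-s)$. By
Proposition~\ref{prop:convex}, $f$ is log-convex, and by \eqref{eq:lines} we
must show that $s^{-1}\log f(s)$ is non-decreasing.

Since $W$ commutes with $\Pi_{\sigma}$, the operator $T_{0}(V,W)$ is a
contraction multiplied on the right by $\Pi_{\sigma}$. Thus
\begin{equation}
f(0)^{2}\leq\norm{\Pi_{\sigma}\rho^{1/2}}_{2}^{2}
=\Tr\{\Pi_{\sigma}\rho\}\leq1.\label{eq:f0}
\end{equation}
If $s$ lies strictly between $0$ and $t$, it follows that
\begin{equation}
f(s)\leq f(0)^{1-s/t}f(t)^{s/t}\leq f(t)^{s/t}.\label{eq:chord}
\end{equation}
Take logarithms and divide by $s$, reversing the inequality when $t<s<0$. This
proves monotonicity on each side of $\alpha=1$.

Now suppose that $\supp(\rho)\subseteq\supp(\sigma)$. Then
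$\rho\leq\kappa\sigma$ for some $\kappa>0$, so that
$\cN(\rho)\leq\kappa\,\cN(\sigma)$ and
$\supp(\cN(\rho))\subseteq\supp(\cN(\sigma))$. Choosing both swivels to be the
identity gives
\begin{equation}
f(0)^{2}\geq\Tr\left\{\Pi_{\cN(\rho)}\Pi_{\cN(\sigma)}\,
\cN(\Pi_{\sigma}\rho\Pi_{\sigma})\,\Pi_{\cN(\sigma)}\right\}
=\Tr\{\cN(\rho)\}=1.
\end{equation}
For $s<0<t$, log-convexity therefore yields
$1=f(0)^{t-s}\leq f(s)^{t}f(t)^{-s}$. Taking logarithms and dividing by
$-st>0$, we get $s^{-1}\log f(s)\leq t^{-1}\log f(t)$.
\end{proof}

\subsection{Behavior around $\alpha=1$ without the support condition}

Theorems~6 and~7 of \cite{DW16} assert the two inequalities above, on $[0,2]$
and $[1/2,\infty]$ respectively, and mention no support condition. Their proofs
for $\alpha<1<\gamma$ use the identity
$\Vert T_{0}(I,I)\rho^{1/2}\Vert_{2}=1$, which by \eqref{eq:f0} requires
$\supp(\rho)\subseteq\supp(\sigma)$. The condition cannot be dropped for any
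choice of $\rho$, $\sigma$, and $\cN$.

\begin{proposition}\label{prop:support}
If $\supp(\rho)\not\subseteq\supp(\sigma)$, then both quantities in
Definition~\ref{def:swiveled} tend to $+\infty$ as $\alpha\nearrow1$ and to
$-\infty$ as $\alpha\searrow1$.
\end{proposition}

\begin{proof}
In this case \eqref{eq:f0} gives $f(0)<1$. The function $f$ is continuous at
$0$, being the maximum of a jointly continuous function over a compact set of
swivels. So $\log f(s)$ stays below a negative constant near $s=0$, and the
claim follows upon dividing by $s$.
\end{proof}

For example, take a qubit with $\rho=I/2$, $\sigma=|0\rangle\langle0|$, and
$\cN=\Tr$. Then $F(s,u)=2^{-s-u}$, and both quantities equal
$\frac{\alpha}{1-\alpha}\log2$, which is positive at $\alpha=1/2$ and negative
at $\alpha=2$.

For R\'enyi relative entropies it is customary to assign the value $+\infty$
when $\alpha>1$ and $\supp(\rho)\not\subseteq\supp(\sigma)$. If that convention
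is extended to the swiveled quantities, then Theorem~\ref{thm:main} gives both
orderings for all $\rho$, $\sigma$, and $\cN$, since every comparison affected
by the convention has $+\infty$ on its right-hand side.

\section{Conditional mutual information and trace quantities}\label{sec:further}

The swiveled R\'enyi conditional mutual informations
$I_{\alpha}^{\prime}(A;B|C)_{\rho}$ and
$\widetilde{I}_{\alpha}^{\prime}(A;B|C)_{\rho}$ of
\cite[Definition~13]{DW16} are obtained from Definition~\ref{def:swiveled} by
taking $\rho=\rho_{ABC}$, $\sigma=\rho_{AC}\otimes I_{B}$, and $\cN=\Tr_{A}$,
with swivels that act as the identity on $B$.

\begin{corollary}
For every density operator $\rho_{ABC}$, the quantity
$I_{\alpha}^{\prime}(A;B|C)_{\rho}$ is non-decreasing on
$[0,1)\cup(1,\infty)$, and $\widetilde{I}_{\alpha}^{\prime}(A;B|C)_{\rho}$ is
non-decreasing on $(0,1)\cup(1,\infty]$.
\end{corollary}

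\begin{proof}
The unitaries $Z_{2}$ and $Z_{3}$ in \eqref{eq:absorb} are functions of
$\rho_{C}\otimes I_{B}$ and $\rho_{AC}\otimes I_{B}$, so they act as the
identity on $B$. The proofs of Proposition~\ref{prop:convex} and
Theorem~\ref{thm:main} thus apply unchanged to these smaller groups of
swivels. The support condition holds because
$\Tr\{(\Pi_{\rho_{AC}}\otimes I_{B})\rho_{ABC}\}=1$.
\end{proof}

The next statement was proved for $p\geq2$ in \cite[Proposition~18]{DW16}. See
\cite{W16} and \cite[Theorem~2.3]{SBT17} for closely related results with
$p\geq1$ and $p>0$, respectively.

\begin{corollary}
For $\rho$, $\sigma$, and $\cN$ as in Section~\ref{sec:prelim}, the quantity
\begin{equation}
\max_{V\in\mathbb{V}_{\cN(\sigma)}}\norm{\left(\cN(\rho)^{1/p}\,V\,
\cN(\sigma)^{-1/p}\otimes I_{E}\right)U\sigma^{1/p}}_{p}^{p}\label{eq:trace}
\end{equation}
is non-increasing in $p\in(0,\infty)$.
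\end{corollary}

\begin{proof}
Omit the factor $\rho[h]$ from \eqref{eq:P}. The proof of
Proposition~\ref{prop:convex} then shows that
$g(u)\equiv\max_{V,W}\norm{T_{-u}(V,W)}_{1/u}$ is log-convex on $[0,\infty)$.
Since $g(0)\leq1$, the argument in \eqref{eq:chord} shows that $g(u)^{1/u}$ is
non-decreasing for $u>0$. By unitary invariance, $g(u)^{1/u}$ equals
\eqref{eq:trace} at $p=1/u$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The monotonicity in Theorem~\ref{thm:main} has the same source as that of the
classical R\'enyi divergence, namely the log-convexity of individual terms in
a sum. In a product of non-commuting powers the terms can cancel one another.
The swivels supply enough phases to isolate any one monomial of a tensor
power, and there are only polynomially many monomials, so cancellation has no
effect on the growth rate.

The argument relies on finite spectra in order to count monomials, and on the
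maximization over swivels in order to isolate them. It therefore makes no
claim about infinite-dimensional systems or about the unswiveled quantities of
\cite{BSW14,SBW14}. Nor does it provide the explicit averaging measure over
swivels that is obtained by Stein--Hirschman interpolation in \cite{SBT17}.

\end{document}
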